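# The Number of Limits Needed to Recover the Solutions of a Convex Set Optimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Known stability theorems approximate a minimal set of a set optimization problem only up to order equivalence. We ask how many successive limits are needed to recover the closure of the family of minimal sets itself from perturbed feasible sets of known accuracy. The objective map is fixed, continuous and compact-valued on a compact domain. For affine maps in finitely many variables and convex feasible sets, the number is one, two, or larger than every countable ordinal, and a linear-algebraic criterion decides which. For cone convex maps and convex feasible sets, one limit always suffices in two variables, while in three variables every countable iteration of limits can fail. For arbitrary compact feasible sets, we characterize the maps for which some countable iteration succeeds.

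**Keywords** Set optimization · Minimal solutions · Stability · Set-convergence · Baire classes

**Mathematics Subject Classification** 49J53 · 90C31 · 54H05

## 1 Introduction

In the approach to set optimization introduced by Kuroiwa [1], the values of a set-valued map $F$ are compared through a relation between sets. The lower relation induced by a cone $K$ is only a quasi order, since $B$ and $C$ are equivalent whenever $B+K=C+K$. Equivalent solutions share their best outcomes, but their worst outcomes may be very different.

Gutiérrez, Miglierina, Molho and Novo [2] studied stability in the image space for a fixed objective map and convergent feasible sets. Under continuity and compactness assumptions, they proved that limits of weakly minimal sets are weakly minimal, and that each minimal set is *equivalent to* a limit of minimal sets of perturbed problems. They noted that the equivalence can be dropped for strictly minimal sets. In view of the results in convex vector optimization [3,4], they also asked what the convexity notions of [5] can contribute to internal stability.

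Later works treat the decision space, other set relations and parametric problems (see, e.g., [6–9]). Two-sided convergence of minimal solutions is typically obtained under assumptions of strict quasiconvexity type. Recent results on approximate weak solutions are in [10]. These works give sufficient conditions for the convergence of particular solution families. They leave open whether a better approximation, such as approximate or proper solutions followed by further limits, could always produce exactly the closure of the minimal family.

We answer this question in the compact setting. We allow any processing of finitely many perturbed feasible sets, followed by iterated limits, and call *index* the least number of limits needed. The index is $\infty$ if no countable ordinal suffices. The weakly minimal sets, and the minimal sets up to equivalence, always have index one. For the minimal sets themselves, with convex feasible sets in $\mathbb R^d$, the largest possible indices are the following.

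| Objective map | $d\le 2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| affine | $1$ | $2$ | $\infty$ |
| $K$-convex | $1$ | $\infty$ | $\infty$ |

All entries are attained in the image space $\mathbb R^2$ with $K=\mathbb R^2_+$. Moreover, we compute the index of every individual affine map. Thus, outside low dimensions, convexity does not remove the equivalence in [2, Theorem 4.1], even together with compactness and whatever solution concept is used for the perturbed problems.

Counting limits is the idea behind Hansen's solvability complexity index [11]; for its connection with Borel complexity, see [12]. Our results with index $\infty$ are reductions to a classical theorem of Hurewicz. The difference between minimal frontiers of convex sets in two and three dimensions goes back to Arrow, Barankin and Blackwell [13].

Section 2 defines the index and gives tools for estimating it. Sections 3 and 4 deal with affine and cone convex maps, respectively. Section 5 treats arbitrary compact feasible sets.

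## 2 Preliminaries and Notations

### 2.1 Set-Convergence and Baire Classes

For a compact metric space $M$, let $\mathcal K(M)$ be the compact space of its nonempty closed subsets, with the Hausdorff distance $H$. In this space, Hausdorff and Kuratowski–Painlevé convergence coincide. If $M\subset\mathbb R^d$ is also convex, $\mathcal C(M)$ denotes the closed subspace of convex sets.

A map between compact metric spaces is of *Baire class* $1$ iff preimages of open sets are $F_\sigma$. For a countable ordinal $\alpha>1$, it is of class $\alpha$ iff it is a pointwise limit of a sequence of maps of smaller classes. We use the following results.

- **(F1)** A map is of class $\alpha$ iff preimages of open sets are $\mathbf\Sigma^0_{\alpha+1}$. Hence the Borel maps are those of countable class, and the composition of two maps of class $1$ is of class $2$ [14, Theorem 24.3].
- **(F2)** A real function is of class $1$ iff it is a pointwise limit of continuous functions. This class contains the semicontinuous functions and is closed under finite minima and uniform limits [14, Section 24].
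- **(F3)** (Hurewicz) If $Q$ is a countable dense subset of a Cantor set $\Sigma$, then $\{\Lambda\in\mathcal K(\Sigma):\Lambda\subset Q\}$ is not Borel [14, Sections 27.B and 33.B].
- **(F4)** (Arsenin–Kunugui) If a Borel subset of a product of two Polish spaces has $\sigma$-compact vertical sections, then its projection onto the first factor is Borel [14, Theorem 18.18].
- **(F5)** (Kechris–Louveau–Woodin) Let $M$ and $D$ be disjoint subsets of a Polish space, with $M$ analytic. If no $F_\sigma$ set contains $M$ and misses $D$, then there is a Cantor set $\Sigma\subset M\cup D$ in which $\Sigma\cap D$ is countable and dense ([15] and [14, Theorem 21.22]).

If $\{z_i\}$ is dense in $M$, then $G\mapsto(\operatorname{dist}(z_i,G))_i$ embeds $\mathcal K(M)$ in $\mathbb R^{\mathbb N}$. So a map $T$ into $\mathcal K(M)$ is of class $1$ iff all the functions $\operatorname{dist}(z,T(\cdot))$ are. This holds if $T$, as a set-valued map, is lower semicontinuous or has closed graph, since these functions are then semicontinuous.

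### 2.2 $l$-Minimal Solutions

Throughout, $X$ is a compact metric space, $Y$ is a real normed space, and $K\subset Y$ is a closed convex cone with $\{0\}\ne K\ne Y$. **The map $F:X\rightrightarrows Y$ is always assumed to have nonempty compact values and to be continuous for the Hausdorff distance.** We put
$$\mathcal F_A:=\{F(x):x\in A\},\qquad Z:=\mathcal F_X.$$
Then $(Z,H)$ is a compact metric space.

We write $B\lesssim C$ iff $C\subset B+K$. This quasi order is closed on $Z$, because it is defined by the vanishing of the continuous function $\max_{c\in C}\operatorname{dist}(c,B+K)$. We write $B\sim C$ iff $B\lesssim C\lesssim B$, and $B\prec C$ iff $B\lesssim C$ and $B\not\sim C$.

An element $B$ of $\mathcal G\subset Z$ is *$l$-minimal* iff no $C\in\mathcal G$ satisfies $C\prec B$. It is *strictly $l$-minimal* iff no $C\in\mathcal G\setminus\{B\}$ satisfies $C\lesssim B$. When $\operatorname{int}K\neq\emptyset$, it is *weakly $l$-minimal* iff no $C\in\mathcal G$ satisfies $B\subset C+\operatorname{int}K$ (see [2, Proposition 2.1]). Since set limits are closed, the object to be recovered is
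$$S(A):=\operatorname{cl}\big(l\text{-}\mathrm{Min}(\mathcal F_A)\big)\in\mathcal K(Z).$$

We transfer $\lesssim$, $\sim$ and $\prec$ to $X$ through $F$, and denote by $\mathrm{Eff}(A)$ the set of minimal points of $A$. Thus $S(A)=\mathcal F_{\operatorname{cl}\mathrm{Eff}(A)}$. Note that $A\mapsto\mathcal F_A$ is continuous.

The next lemma is the compactness argument behind [2, Theorem 4.1].

**Lemma 2.1** *Let $M$ be a compact metric space with a closed quasi order, and let $U\subset M$ be open. Then*
$$O_U:=\big\{G\in\mathcal K(M):\ \{y\in G:y\lesssim z\}\subset U\text{ for some }z\in G\big\}$$
*is open, and every $G\in O_U$ has a minimal element in $U$. If the quasi order is antisymmetric, then $G\mapsto\operatorname{cl}\mathrm{Min}(G)$ is of class $1$.*

*Proof* Let $G_n\to G\in O_U$, let $z$ be as in the definition, and take $z_n\in G_n$ with $z_n\to z$. Suppose that $G_n\notin O_U$ infinitely often. For these $n$ there are $y_n\in G_n\setminus U$ with $y_n\lesssim z_n$. A cluster point $y$ satisfies $y\in G\setminus U$ and $y\lesssim z$, a contradiction.

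By compactness and Zorn's lemma, each $z\in G$ lies above a minimal element of $G$. This gives the second assertion. In the antisymmetric case, $\mathrm{Min}(G)$ meets $U$ exactly when $G\in O_U$, so the last map is lower semicontinuous. □

### 2.3 Recovery Procedures

Let $\mathcal A$ be $\mathcal K(X)$ or $\mathcal C(X)$. Fix positive numbers $\varepsilon_n\to0$; all our results hold for every such choice. A *data sequence* for $A\in\mathcal A$ is a sequence $\{A_n\}\subset\mathcal A$ with $H(A_n,A)\le\varepsilon_n$ for all $n$.

**Definition 2.1** Let $M$ be a compact metric space.

1. A *procedure of height $0$* is a map from the set of all data sequences into $\mathcal K(M)$ which, for some fixed $m$, depends only on $A_1,\dots,A_m$.
2. For a countable ordinal $\alpha\geq1$, a *procedure of height $\alpha$* is a pointwise limit of a sequence of procedures of smaller heights.
3. A procedure *recovers* $T:\mathcal A\to\mathcal K(M)$ iff, for every $A\in\mathcal A$, it takes the value $T(A)$ on every data sequence for $A$.

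The *index* of $T$ is the least height $\alpha\ge1$ of a procedure recovering $T$, or $\infty$ if there is none. The *index of $F$ on $\mathcal A$* is the index of $S:\mathcal A\to\mathcal K(Z)$.

A procedure may use full knowledge of $F$ and $\{\varepsilon_n\}$. No continuity, measurability or computability is required. For instance, suppose that nonempty families $\Gamma_n\subset Z$, determined by $A_1,\dots,A_n$, always satisfy the internal and external stability relations
$$l\text{-}\mathrm{Min}(\mathcal F_A)\subset\operatorname{Li}\Gamma_n,\qquad \operatorname{Ls}\Gamma_n\subset S(A),$$
where Li and Ls are the Kuratowski–Painlevé lower and upper limits in $Z$. Then $\operatorname{cl}\Gamma_n\to S(A)$, and the index is $1$.

**Lemma 2.2** *If $T:\mathcal A\to\mathcal K(M)$ is of Baire class $\alpha\ge1$, then its index is at most $\alpha$.*

*Proof* By induction, it suffices to treat $\alpha=1$. Let $\{z_i\}$ be dense in $M$. By (F2), there are continuous functions $g_{ij}$ with $\lim_j g_{ij}(A)=\operatorname{dist}(z_i,T(A))$. By uniform continuity, choose $m_j$ such that $|g_{ij}(A')-g_{ij}(A)|\le1/j$ whenever $i\le j$ and $H(A',A)\le\varepsilon_{m_j}$. Let $\Gamma_j$, depending only on $A_{m_j}$, be a minimizer over $G\in\mathcal K(M)$ of
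$$\sum_{i\le j}2^{-i}\min\big\{1,\ |\operatorname{dist}(z_i,G)-g_{ij}(A_{m_j})|\big\}.$$
On a data sequence for $A$, the value at $G=T(A)$ tends to zero, and hence so does the minimum. Therefore $\operatorname{dist}(z_i,\Gamma_j)\to\operatorname{dist}(z_i,T(A))$ for each $i$, that is, $\Gamma_j\to T(A)$. □

The two objects controlled in [2] can always be recovered with one limit.

**Proposition 2.1** *The map $A\mapsto\operatorname{cl}\{B+K:B\in l\text{-}\mathrm{Min}(\mathcal F_A)\}$ has index $1$. If $\operatorname{int}K\ne\emptyset$, so does $A\mapsto l\text{-}\mathrm{WMin}(\mathcal F_A)$.*

*Proof* The space $\{B+K:B\in Z\}$ is compact for the Hausdorff distance, and $\lesssim$ is closed and antisymmetric on it. So the first map is of class $1$ by Lemma 2.1. The second has closed graph by [2, Theorem 3.1]. Now apply Lemma 2.2. □

Our lower bounds rely on the following criteria.

**Lemma 2.3** *Let $\delta>0$.*

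1. *Let $\mathcal B_0,\mathcal B_1\subset\mathcal A$ be nonempty, each contained in the closure of the other. If $H(S(A),S(A'))\ge\delta$ for all $A\in\mathcal B_0$ and $A'\in\mathcal B_1$, then the index of $F$ on $\mathcal A$ exceeds $1$.*
2. *Let $Q$ be a countable dense subset of a Cantor set $\Sigma$, and let $\Lambda\mapsto A_\Lambda$ be a Borel map from $\mathcal K(\Sigma)$ to $\mathcal A$ such that*
$$H(S(A_\Lambda),S(A_{\Lambda'}))\ge\delta\quad\text{whenever }\Lambda\subset Q,\ \Lambda'\not\subset Q.$$
*Then every procedure has error at least $\delta/2$ on some data sequence for some $A_\Lambda$. In particular, the index of $F$ on $\mathcal A$ is $\infty$.*

*Proof* 1. Suppose that $\lim_j\Gamma_j$ recovers $S$, where $\Gamma_j$ depends on the first $m_j$ terms. We build a data sequence in blocks, starting from $n_0=j_0=0$ and any $E_1\in\mathcal B_1$.

Assume that $A_1,\dots,A_{n_{i-1}}$ and $E_i\in\mathcal B_{i\bmod2}$ satisfy $H(A_n,E_i)<\varepsilon_n$ for $n\le n_{i-1}$. Then $(A_1,\dots,A_{n_{i-1}},E_i,E_i,\dots)$ is a data sequence for $E_i$. Choose $j_i>j_{i-1}$ such that the value of $\Gamma_{j_i}$ on it is within $\delta/3$ of $S(E_i)$. Take $n_i>\max\{n_{i-1},m_{j_i}\}$ and set $A_n:=E_i$ for $n_{i-1}<n\le n_i$. Finally, choose $E_{i+1}$ in the other family, so close to $E_i$ that $H(A_n,E_{i+1})<\varepsilon_n$ for $n\le n_i$.

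The result is a data sequence for any cluster point of $\{E_i\}$. On it, $H(\Gamma_{j_i},\Gamma_{j_{i+1}})\ge\delta/3$ for all $i$, which contradicts convergence.

2. Fix a dense sequence in $\mathcal A$, and let $A_n(A)$ be its first term within distance $\varepsilon_n$ of $A$. Given a procedure $\Gamma$, put $\widetilde\Gamma(A):=\Gamma(\{A_n(A)\})$. If $\Gamma$ has height $0$, then $\widetilde\Gamma$ is constant on each piece of a countable Borel partition. By induction on the height, $\widetilde\Gamma$ is Borel for every procedure.

Suppose that $H(\widetilde\Gamma(A_\Lambda),S(A_\Lambda))<\delta/2$ for all $\Lambda$, and let $\mathcal N:=\{S(A_\Lambda):\Lambda\subset Q\}$. Then
$$\Lambda\subset Q\iff\operatorname{dist}\big(\widetilde\Gamma(A_\Lambda),\mathcal N\big)<\delta/2.$$
The right-hand condition is Borel, contrary to (F3). □

**Remark 2.1** The dense sequence in part 2 is arbitrary. Hence the data on which a procedure fails can be taken to be polytopes if $\mathcal A=\mathcal C(X)$, and finite sets if $\mathcal A=\mathcal K(X)$.

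## 3 Affine Objective Maps

In this section and the next, $X\subset\mathbb R^d$ is compact and convex. The map $F$ is *$K$-convex* iff
$$\lambda F(x)+(1-\lambda)F(y)\subset F(\lambda x+(1-\lambda)y)+K$$
for all $x,y\in X$ and $\lambda\in[0,1]$. It is *affine* iff the left-hand side always equals $F(\lambda x+(1-\lambda)y)$.

For $w\in Y^*$, let $f_w(x):=\min_{F(x)}w$, and let $K^+$ be the dual cone. If $F$ is $K$-convex, then $f_w$ is convex for $w\in K^+$, and each $F(x)+K$ is closed and convex. By separation,
$$x\lesssim y\iff f_w(x)\le f_w(y)\quad\text{for all }w\in K^+. \tag{1}$$

Now let $F$ be affine and $\operatorname{int}X\ne\emptyset$. Then the values of $F$ are convex and every $f_w$ is affine. Denote its linear part by $\ell_w$, and put
$$P:=\{v:\ell_w(v)\ge0\ \ \forall w\in K^+\},\qquad N:=P\cap(-P),$$
$$N_0:=\bigcap_{w\in Y^*}\ker\ell_w,\qquad r:=d-\dim N.$$
The relations $x\lesssim y$, $x\sim y$ and $F(x)=F(y)$ mean that $y-x$ belongs to $P$, $N$ and $N_0$, respectively. The number $r$ is the dimension of the span of the criteria $\ell_w$, $w\in K^+$.

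We call $F$ *degenerate* iff $N=N_0$ or $P=N$. In the first case, equivalent values are equal. In the second, all feasible points are minimal.

**Theorem 3.1** *Let $X\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $F$ be affine. The index of $F$ on $\mathcal C(X)$ is:*

1. *$1$, if $F$ is degenerate or $r\le1$;*
2. *$2$, if $F$ is nondegenerate and $r=2$;*
3. *$\infty$, if $F$ is nondegenerate and $r\ge3$.*

*In the third case, there is a positive constant that bounds from below the worst-case error of every procedure.*

The cone $P$ need not be polyhedral, even if $K$ is. We therefore need a construction that works for every cone.

**Lemma 3.1** *Let $R\ne\{0\}$ be a closed, convex and pointed cone in $\mathbb R^3$. There exist a Cantor set $\Sigma$ and continuous maps $a,b:\Sigma\to\mathbb R^3$ such that:*

1. *$b(s)-a(s)\in R\setminus\{0\}$ for all $s$;*
2. *if $y$ is a convex combination, with positive weights, of points $y_i\in[a(s_i),b(s_i)]$, and $b(s)-y\in R$, then $s_i=s$ for all $i$.*

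*Proof* The cone has a compact convex base $D$ in an affine plane $\Pi$ not containing the origin. Since $D$ is planar, its set of extreme points $\operatorname{ext}D$ is compact.

If $\operatorname{ext}D$ is uncountable, it contains a Cantor set $\Sigma$. Put $b(s):=s$ and $a(s):=s/2$. Property 2 holds because each $s\in\Sigma$ generates an extreme ray of $R$.

Otherwise, $\operatorname{ext}D$ has an isolated point $v$. The possibly empty set $D':=\operatorname{conv}(\operatorname{ext}D\setminus\{v\})$ is compact and does not contain $v$. Among the affine functions on $\Pi$ that vanish at $v$, those positive on $D'$ thus form a nonempty open set. Take two independent ones and extend them to linear functionals $w_1,w_2$ on $\mathbb R^3$. They vanish at $v$ and are nonnegative on $R$.

Choose $e_1,e_2$ with $w_i(e_j)=\delta_{ij}$ and a Cantor set $\Sigma\subset[0,1]$. Put
$$a(s):=se_1+(1-s)^2e_2,\qquad b(s):=a(s)+v.$$
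If $b(s)-\sum\lambda_iy_i\in R$, then applying $w_1$ and $w_2$ gives $\bar s:=\sum\lambda_is_i\le s$ and
$$(1-s)^2\ge\sum\lambda_i(1-s_i)^2\ge(1-\bar s)^2\ge(1-s)^2.$$
Equality holds throughout, and strict convexity yields $s_i=s$ for all $i$. □

*Proof of Theorem 3.1* If $N=N_0$, then $\lesssim$ is antisymmetric on $Z$, so $S$ is of class $1$ by Lemma 2.1. If $P=N$, then $S(A)=\mathcal F_A$ is continuous. If $P\ne N$ and $r\le1$, then $P$ is a half-space. In this case $\mathrm{Eff}(A)$ is the set of minimizers on $A$ of a fixed linear function, so $\mathrm{Eff}$ has closed graph. Assertion 1 follows from Lemma 2.2.

From now on, let $F$ be nondegenerate. Choose $u\in N\setminus N_0$ and $w\in Y^*$ with $\ell_w(u)=1$. Since $N+\ker\ell_w=\mathbb R^d$, the space $N$ has a complement $V\subset\ker\ell_w$. Let $\pi$ be the projection onto $V$ along $N$. The cone $\bar P:=P\cap V$ is closed, convex, pointed and nonzero, and
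$$x\lesssim y\iff\pi(y)-\pi(x)\in\bar P.$$

We may assume that $0\in\operatorname{int}X$. Each construction below takes place in a fixed bounded subset of $V\times\mathbb R$. We identify $(v,t)$ with $\theta(v+tu)$, where $\theta>0$ is so small that this subset lies in $X$. Since $f_w(v,t)=f_w(0)+\theta t$, we have
$$\mathrm{Eff}(A)\subset V\times\{0\},\quad \mathrm{Eff}(A')\cap(V\times\{1\})\ne\emptyset\ \Longrightarrow\ H(S(A),S(A'))\ge\frac{\theta}{\|w\|}. \tag{2}$$

*Upper bound for $r=2$.* In suitable coordinates on $V$, the cone $\bar P$ is $\{0\}\times\mathbb R_+$ or $\mathbb R^2_+$. Let $E\subset V$ be nonempty, compact and convex. Its lower boundary $\varphi(s):=\min\{y:(s,y)\in E\}$ is convex and lower semicontinuous on a compact interval, hence continuous. For the first cone, $\mathrm{Min}(E)$ is the graph of $\varphi$. For the second, it is the part of this graph up to the least minimizer of $\varphi$. In both cases it is closed.

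By Lemma 2.1, the map $A\mapsto(A,\mathrm{Min}(\pi(A)))$ is therefore of class $1$. The map $(A,M)\mapsto A\cap\pi^{-1}(M)$, defined on the compact space of pairs for which the intersection is nonempty, has closed graph. Their composition is $\mathrm{Eff}$. By (F1), $\mathrm{Eff}$ and $S$ are of class $2$, so the index is at most $2$.

*Lower bound for $r=2$.* For each compact convex set $E\subset[0,1]\times[-1,0]$ containing the origin $0_V$, let
$$A(E):=\operatorname{conv}\big((E\times\{0\})\cup\{(0_V,1)\}\big).$$
Put $A(E)$ in $\mathcal B_1$ if $E\cap(\{0\}\times\mathbb R)=\{0_V\}$, and in $\mathcal B_0$ otherwise.

In the first case, $0_V$ is minimal in $E$, so $(0_V,1)\in\mathrm{Eff}(A(E))$. In the second, $E$ contains some $y\in-\bar P\setminus\{0\}$. Every point of $A(E)$ has the form $((1-t)e,t)$ with $e\in E$. If $t>0$, then
$$((1-t)e+ty,0)\prec((1-t)e,t).$$
Hence $\mathrm{Eff}(A(E))\subset V\times\{0\}$.

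As $\eta\downarrow0$, both
$$\operatorname{conv}\big(E\cup\{(0,-\eta)\}\big)\quad\text{and}\quad\operatorname{conv}\big(\{0_V\}\cup((1-\eta)E+(\eta,0))\big)$$
converge to $E$. They give members of $\mathcal B_0$ and $\mathcal B_1$, respectively. By (2) and Lemma 2.3(1), the index exceeds $1$.

*The case $r\ge3$.* Choose a three-dimensional subspace $V'\subset V$ with $\bar P\cap V'\ne\{0\}$, and apply Lemma 3.1 to this cone. Let $Q=\{q_n:n\geq1\}$ be dense in $\Sigma$, and put
$$c_n:=b(q_n)-\tfrac1n\big(b(q_n)-a(q_n)\big),\qquad T:=b(\Sigma)\cup\{c_n:n\ge1\}.$$
The set $T$ is compact. For $\Lambda\in\mathcal K(\Sigma)$, let
$$A_\Lambda:=\operatorname{conv}\big((T\times\{0\})\cup(b(\Lambda)\times\{1\})\big).$$
This compact convex set depends continuously on $\Lambda$.

If $s\in\Lambda\setminus Q$, then Lemma 3.1 shows that $b(s)$ is minimal in $\operatorname{conv}T$. Hence $(b(s),1)\in\mathrm{Eff}(A_\Lambda)$.

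If $\Lambda\subset Q$, then any $x\in A_\Lambda$ with positive last coordinate is a convex combination giving positive weight to some $(b(q_n),1)$. Replacing this point by $(c_n,0)$ yields $x'\in A_\Lambda$ with $x'\prec x$. Hence $\mathrm{Eff}(A_\Lambda)\subset V\times\{0\}$. By (2) and Lemma 2.3(2), the proof is complete. □

Nondegeneracy implies $\dim N\geq1$, so $r\le d-1$. For affine maps, index $2$ thus requires at least three variables, and index $\infty$ at least four. Both bounds are attained.

**Example 3.1** Let $X:=[0,1]^4$, $Y:=\mathbb R^2$, $K:=\mathbb R^2_+$ and
$$F(x):=\{y:\ y_1\ge x_1,\ \ y_2\ge x_2,\ \ 2+x_3\le y_1+y_2\le3+x_4\}.$$
If $J$ is the segment joining $(1,0)$ and $(0,1)$, then
$$F(x)=(x_1,x_2)+(2+x_3-x_1-x_2)J+(1+x_4-x_3)\operatorname{conv}(J\cup\{0\}).$$
The coefficients are nonnegative and affine, so $F$ is affine. Moreover, $P=\mathbb R^3_+\times\mathbb R$ and $N_0=\{0\}$. Thus $F$ is nondegenerate, $r=3$, and the index is $\infty$. Fixing $x_3=0$ gives a map of three variables with $r=2$ and index $2$.

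**Remark 3.1** Theorem 3.1 also covers the decision space in vector optimization. Let $f:\mathbb R^d\to\mathbb R^m$ be linear and let $K\subset\mathbb R^m$ be pointed. Apply the theorem to $F(x):=\{(f(x),x)\}$ with the cone $K\times\mathbb R^d$. If $\ker f\neq\{0\}$ and $f(\mathbb R^d)\cap K\ne\{0\}$, then $A\mapsto\operatorname{cl}\mathrm{Eff}(A)$ has index $1$, $2$ or $\infty$ on $\mathcal C(X)$, according as the rank of $f$ is $1$, $2$ or at least $3$. In all other cases its index is $1$.

## 4 Cone Convex Objective Maps

For $K$-convex maps, the largest index jumps directly from $1$ to $\infty$. We begin with the positive result.

**Theorem 4.1** *Let $X\subset\mathbb R^2$ be compact and convex, and let $F$ be $K$-convex. Then the index of $F$ on $\mathcal C(X)$ is $1$.*

A *level segment* is a closed segment $I\subset X$ of positive length whose points are mutually equivalent. We write $y\prec I$ iff $y\prec x$ for $x\in I$, and similarly for the other relations. If $A$ is convex, $x\in\mathrm{Eff}(A)$ and $y\in A\setminus\{x\}$ satisfies $y\lesssim x$, then (1) shows that $[x,y]$ is a level segment in $\mathrm{Eff}(A)$.

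The next two lemmas use the assumptions of Theorem 4.1.

**Lemma 4.1** *Let $I$ be a level segment on a line $L$, and let $y\in X$ satisfy $y\prec I$. Then:*

1. *$y\notin L$;*
2. *$x'\prec I$ for every $x'\in\operatorname{conv}(I\cup\{y\})\setminus I$;*
3. *$I\prec z$ for every $z\in X$ in the open half-plane bounded by $L$ that does not contain $y$.*

*Proof* For $w\in K^+$, the convex function $f_w$ is constant on $I$, so it attains there its minimum over $L\cap X$. This proves 1. Assertion 2 follows from (1) and convexity.

For 3, let $x$ be the midpoint of $I$. For small $t>0$, the point $x':=x+t(x-z)$ lies in $\operatorname{conv}(I\cup\{y\})\setminus I$. By convexity and 2,
$$t\big(f_w(z)-f_w(x)\big)\ge f_w(x)-f_w(x')\ge0\qquad(w\in K^+),$$
and the last inequality is strict for some $w$. □

**Lemma 4.2** *Let $A_n\to A$ in $\mathcal C(X)$. If level segments $I_n\subset\mathrm{Eff}(A_n)$ converge to a segment $I$ of positive length, then $I\subset\operatorname{cl}\mathrm{Eff}(A)$.*

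*Proof* The limit $I$ is a level segment in $A$. We may assume that some $y\in A$ satisfies $y\prec I$, since otherwise $I\subset\mathrm{Eff}(A)$. Take $y_n\in A_n$ with $y_n\to y$. By Lemma 4.1(1), for large $n$ the points $y$ and $y_n$ lie strictly on the same side of the line $L_n$ containing $I_n$.

We claim that $I_n\subset\mathrm{Eff}(X)$ for all large $n$. Suppose that $v\in X$ satisfies $v\prec I_n$; then $v\notin L_n$. If $v$ were on the same side as $y_n$, the segment from the midpoint of $I_n$ to $y_n$ would meet $\operatorname{conv}(I_n\cup\{v\})\setminus I_n$. This segment lies in $A_n$, so Lemma 4.1(2) would contradict $I_n\subset\mathrm{Eff}(A_n)$. Hence $v$ is on the other side, and Lemma 4.1(3) gives $I_n\prec y$. If this occurred infinitely often, closedness would give $I\lesssim y$, contrary to $y\prec I$. The claim follows.

Now let $x$ be in the relative interior of $I$, and take $x_n\in I_n$ with $x_n\to x$. By the claim and Lemma 4.1(3), the points $x_n$ eventually lie in the closed half-plane bounded by the line of $I$ that contains $y$. So they eventually lie in $\operatorname{conv}(I\cup\{y\})\subset A$. Therefore $x_n\in A\cap\mathrm{Eff}(X)\subset\mathrm{Eff}(A)$. Such points $x$ are dense in $I$, which proves the lemma. □

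*Proof of Theorem 4.1* Fix $z\in X$ and put $\varphi(A):=\operatorname{dist}(z,\mathrm{Eff}(A))$. It suffices to prove that $\varphi$ is of class $1$. Indeed, $\operatorname{cl}\mathrm{Eff}$ and $S$ are then of class $1$, and Lemma 2.2 applies.

By Lemma 2.1, applied to balls centred at $z$, the function
$$u(A):=\inf_{x\in A}\max\{\|z-y\|:y\in A,\ y\lesssim x\}$$
is upper semicontinuous and satisfies $u\ge\varphi$.

For $\eta>0$, let $\psi_\eta(A)$ be the distance from $z$ to the union of the level segments of length at least $\eta$ contained in $\mathrm{Eff}(A)$. If there are none, put $\psi_\eta(A):=\operatorname{diam}X$. Let $v_\eta$ be the lower semicontinuous envelope of $\psi_\eta$. Lemma 4.2 and compactness give $\liminf_n\psi_\eta(A_n)\ge\varphi(A)$ whenever $A_n\to A$. Thus $v_\eta\ge\varphi$.

Let $x\in\mathrm{Eff}(A)$. If all $y\in A$ with $y\lesssim x$ are within distance $\eta$ of $x$, then $u(A)\le\|z-x\|+\eta$. Otherwise, $x$ lies on a level segment in $\mathrm{Eff}(A)$ of length at least $\eta$, and $v_\eta(A)\le\|z-x\|$. Consequently,
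$$\varphi\le\min\{u,v_\eta\}\le\varphi+\eta.$$
By (F2), $\varphi$ is of class $1$. □

The restriction to two variables cannot be relaxed.

**Theorem 4.2** *Let $Y=\mathbb R^2$ with the Euclidean norm, $K=\mathbb R^2_+$ and $X=D\times[0,1]\subset\mathbb R^3$, where $D$ is the closed unit disc. There is a Lipschitz map $F:X\rightrightarrows Y$ with compact convex graph whose index on $\mathcal C(X)$ is $\infty$. Every procedure has error at least $1/2$ on some data sequence.*

*Proof* We construct countably many convex criteria and then encode them in one set-valued map.

*Step 1: criteria on the disc.* Let $Q=\{q_n:n\geq1\}$ be dense in a Cantor set $\Sigma$. The space
$$(\Sigma\times\{0\})\cup\{(q_n,1/n):n\geq1\}$$
is compact, metrizable and zero-dimensional, so it embeds in the unit circle. Write its image as $T=\Sigma\cup\{c_n:n\geq1\}$. The points $c_n$ are isolated in $T$, and there is a continuous retraction $\rho:T\to\Sigma$ with $\rho(c_n)=q_n$.

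Let $\mathcal V$ consist of the singletons $\{c_n\}$ and the sets $\rho^{-1}(W)$, where $W$ is a nonempty proper clopen subset of $\Sigma$. This is a countable family of clopen subsets of $T$. For $V\in\mathcal V$, choose $M_V>0$ such that $M_V(1-\langle z,x\rangle)\ge1$ for all $z\in T\setminus V$ and $x\in V$. Define on $D$
$$g_V(x):=\max\Big\{\tfrac12\operatorname{dist}(x,\operatorname{conv}V),\ \max_{z\in T\setminus V}\big[1-M_V(1-\langle z,x\rangle)\big]\Big\}.$$
This function is convex and Lipschitz, with values in $[0,1]$. It equals $0$ on $V$, equals $1$ on $T\setminus V$, and is positive outside $\operatorname{conv}V$. We obtain two properties:

- **(a)** $g_V(c_n)\le g_V(q_n)$ for all $V$, with strict inequality for $V=\{c_n\}$.
- **(b)** If $s\in\Sigma\setminus Q$, $x\in D$ and $g_V(x)\le g_V(s)$ for all $V$, then $x=s$.

Property (a) holds because $q_n\in V$ implies $c_n\in V$. For (b), note that $\rho^{-1}(s)=\{s\}$. By compactness, $s$ belongs to members $V$ of $\mathcal V$ of arbitrarily small diameter, and $x\in\operatorname{conv}V$ for each of them.

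*Step 2: a criterion on the cylinder.* For $(x,t)\in X$, put
$$g_*(x,t):=1-\frac{ab}{a+b},\qquad a:=1-\|x\|^2,\quad b:=2-t.$$
On $[0,1]\times[1,2]$, the function $ab/(a+b)=a-a^2/(a+b)$ is smooth, concave and nondecreasing in each variable. Hence $g_*$ is convex and Lipschitz, with values in $[0,1]$. Moreover:

- **(c)** $g_*(x,t)=1$ if $\|x\|=1$, and $g_*(x,\cdot)$ is strictly increasing if $\|x\|<1$.

Regard the $g_V$ as functions on $X$, and enumerate them together with $g_*$ as $g_1,g_2,\dots$. After multiplying each by a positive constant, we may assume that all are $1$-Lipschitz with values in $[0,1]$.

*Step 3: the objective map.* For $\xi=(x,t)\in X$ and $\sigma\in[0,1]$, let
$$\gamma(\xi,\sigma):=\sup_{j\ge1}\big\{(1-\sigma)^2-(\sigma-2^{-j})^2+4^{-j-1}g_j(\xi)\big\},$$
$$F(\xi):=\{(\sigma,y):\ 0\le\sigma\le1,\ \ \gamma(\xi,\sigma)\le y\le2+t\}.$$
Each term of the supremum is the sum of a convex $1$-Lipschitz function of $\xi$ and an affine function of $\sigma$ with slope in $[-2,-1]$. So $\gamma$ is jointly convex, Lipschitz and decreasing in $\sigma$. Also $\gamma<2$. Therefore $F$ has nonempty values and compact convex graph, and is Lipschitz.

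Since $|2^{-j}-2^{-i}|\ge2^{-i-1}$ for $i\ne j$, we have
$$\gamma(\xi,2^{-j})=(1-2^{-j})^2+4^{-j-1}g_j(\xi).$$
The part of $F(\xi)+K$ over $[0,1]$ is the epigraph of $\gamma(\xi,\cdot)$. It follows that
$$\xi\lesssim\xi'\iff\gamma(\xi,\cdot)\le\gamma(\xi',\cdot)\iff g_j(\xi)\le g_j(\xi')\ \text{ for all }j. \tag{3}$$

*Step 4: the feasible sets.* For $\Lambda\in\mathcal K(\Sigma)$, put
$$A_\Lambda:=\operatorname{conv}\big((D\times\{0\})\cup(\Lambda\times\{1\})\big).$$
This set depends continuously on $\Lambda$.

Let $s\in\Lambda\setminus Q$. If $(x,t)\lesssim(s,1)$, then $x=s$ by (3) and (b), and the two points are equivalent by (c). Thus $(s,1)\in\mathrm{Eff}(A_\Lambda)$.

Now let $\Lambda\subset Q$, and let $(x,t)\in A_\Lambda$ with $t>0$. If $\|x\|<1$, then $(x,0)\prec(x,t)$ by (c). If $\|x\|=1$, then $x$ is an extreme point of $D$, and $t>0$ forces $x\in\Lambda$. So $x=q_n$ for some $n$, and $(c_n,0)\prec(x,t)$ by (a) and (c). Hence $\mathrm{Eff}(A_\Lambda)\subset D\times\{0\}$.

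The largest second coordinate in $F(x,t)$ is $2+t$. Therefore Lemma 2.3(2) applies with $\delta=1$. □

**Remark 4.1** A map with convex graph is $K$-convex, and dummy variables extend Theorem 4.2 to every $d\ge3$. Its map, like those of Example 3.1, can also be placed in any $Y$ of dimension at least two ordered by a pointed cone with nonempty interior, without changing the index. Indeed, a two-dimensional subspace through an interior point of $K$ cuts out a cone linearly isomorphic to $\mathbb R^2_+$. If $\dim Y=1$, then $\mathrm{Eff}(A)$ is the set of minimizers of a fixed continuous function, and the index is $1$.

## 5 Arbitrary Compact Feasible Sets

We now drop all convexity assumptions. By [2, Remark 4.1], strictly $l$-minimal sets are internally stable without passing to an equivalent set. For $\mathcal G\in\mathcal K(Z)$, let $\mathcal R(\mathcal G)$ be the family of its $l$-minimal elements that are not strictly $l$-minimal. These families decide whether recovery is possible.

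**Theorem 5.1** *Let $X$ be a compact metric space, and let $F$ be continuous with nonempty compact values. The following statements are equivalent:*

1. *the index of $F$ on $\mathcal K(X)$ is countable;*
2. *for every $\eta>0$, some procedure approximates $S$ with error less than $\eta$ on all data sequences in $\mathcal K(X)$;*
3. *$\mathcal R(\mathcal F_A)$ is $\sigma$-compact for every $A\in\mathcal K(X)$.*

*Proof* Clearly 1 implies 2. Note that every $\mathcal G\in\mathcal K(Z)$ equals $\mathcal F_A$ for the compact set $A=\{x:F(x)\in\mathcal G\}$.

*3 implies 1.* In $\mathcal K(Z)\times Z$, consider the pairs $(\mathcal G,B)$ such that $C\prec B$ for some $C\in\mathcal G$. They form a $\sigma$-compact set, being the projection of a locally closed subset of a compact metric space. The same holds with "$C\sim B$ and $C\ne B$" in place of "$C\prec B$". Thus, for every open $U\subset Z$, the set
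$$\{(\mathcal G,B):B\in\mathcal R(\mathcal G)\cap U\}$$
is Borel. Its sections are $\sigma$-compact, so its projection $\Omega_U$ is Borel by (F4).

If $\mathcal G$ has a strictly $l$-minimal element in $U$, then $\mathcal G\in O_U$. By Lemma 2.1,
$$\{\mathcal G:\ l\text{-}\mathrm{Min}(\mathcal G)\cap U\ne\emptyset\}=O_U\cup\Omega_U,$$
and this set is Borel. The sets $\{\mathcal G:\mathcal G\cap U\neq\emptyset\}$ generate the Borel $\sigma$-algebra of $\mathcal K(Z)$. Hence $S$ is Borel, and 1 follows from (F1) and Lemma 2.2.

*2 implies 3.* Suppose that $\mathcal R(\mathcal G)$ is not $\sigma$-compact for some $\mathcal G\in\mathcal K(Z)$. For disjoint closed balls $V_1,V_2\subset Z$, consider the compact set
$$L:=\{B\in\mathcal G\cap V_1:\ B\sim C\text{ for some }C\in\mathcal G\cap V_2\}.$$
The family $\mathcal R(\mathcal G)$ is a countable union of sets of the form $M:=L\cap l\text{-}\mathrm{Min}(\mathcal G)$. So we can fix $V_1,V_2$ such that $M$ is not $\sigma$-compact. The set $M$ is $G_\delta$, by the projection argument above.

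Let $2\delta>0$ be the least distance between a point of $V_1$ and a point of $V_2$. Let $U_i$ be the open $\delta$-neighbourhood of $V_i$, and put
$$D_i:=\{B\in L:\ C\prec B\text{ for some }C\in\mathcal G\setminus U_i\},\qquad i=1,2.$$
Since $U_1\cap U_2=\emptyset$, we have $L\setminus M=D_1\cup D_2$. If for both $i$ there were an $F_\sigma$ set $E_i\supset M$ missing $D_i$, then $M=L\cap E_1\cap E_2$ would be $\sigma$-compact. By (F5), there are therefore $i\in\{1,2\}$ and a Cantor set $\Sigma\subset M\cup D_i$ in which $Q:=\Sigma\cap D_i$ is countable and dense.

For $\Lambda\in\mathcal K(\Sigma)$, define
$$\mathcal G_\Lambda:=(\mathcal G\setminus U_i)\cup\{B\in\mathcal G\cap V_i:\ B\sim B'\text{ for some }B'\in\Lambda\}$$
and $A_\Lambda:=\{x\in X:F(x)\in\mathcal G_\Lambda\}$. Every element of $L$ is equivalent to an element of $\mathcal G\cap V_i$, so these sets are nonempty. The map $\Lambda\mapsto A_\Lambda$ has closed graph, hence is Borel, and $\mathcal F_{A_\Lambda}=\mathcal G_\Lambda$.

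If $\Lambda\subset Q$, then for every $B\in\mathcal G_\Lambda\cap U_i$ there is $C\in\mathcal G\setminus U_i$ with $C\prec B$. Thus $S(A_\Lambda)\subset Z\setminus U_i$.

If $\Lambda\not\subset Q$, then $\Lambda$ meets $M$. So $\mathcal G_\Lambda\cap V_i$ contains an element that is $l$-minimal in $\mathcal G$, and hence in $\mathcal G_\Lambda$. Thus $S(A_\Lambda)$ meets $V_i$.

Lemma 2.3(2) now shows that statement 2 fails for $\eta=\delta/2$. □

## 6 Conclusions

For continuous compact-valued objectives on a compact domain, one limit recovers the weakly minimal sets and the closure of the conical extensions of the minimal sets. Recovering the closure of the minimal sets themselves can be impossible, even approximately and with any countable iteration of limits. With convex feasible sets, this first happens in three variables for cone convex maps and in four variables for affine maps. In this sense, the equivalence in the internal stability theorem of [2] cannot be removed.

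For affine maps and convex feasible sets, the only indices are $1$, $2$ and $\infty$. We have not determined which countable indices occur for general cone convex maps in three or more variables. It would also be of interest to find a counterpart of Theorem 5.1 for convex feasible sets.
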